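\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\sT}{\mathsf T}
\newcommand{\sG}{\mathsf G}
\newcommand{\sB}{\mathsf B}
\newcommand{\fT}{\mathfrak T}
\newcommand{\fZ}{\mathfrak Z}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dB}{\mathrm d_{\mathrm B}}
\newcommand{\dBL}{\mathrm d_{\mathrm{BL}}}
\newcommand{\poly}{\operatorname{poly}}
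\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dig}{\operatorname{dig}}
\newcommand{\usage}[1]{\par\noindent\textbf{Usage note.} #1}

\title{Transformer Measure Neural Mappings\\ Are Equivalent to Sampling Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polynomial factors, which operators on probability measures a transformer can approximate from a particle ensemble. They are exactly the operators whose output law can be sampled efficiently from draws of the input law. The main step is a simulation theorem. Every sampling circuit of size $S$ is reproduced to accuracy $\epsilon$ by one deterministic softmax transformer with two attention layers and size polynomial in $S$ and $\log(1/\epsilon)$. The same weights work at every ensemble size $N\geq3$ and in the population limit. The input laws need only H\"older marginal distribution functions and polynomial tails. As a consequence, the Bayesian update is approximated with error $\epsilon+O(N^{-1/2})$ by a network of size polynomial in the dimension $d$, the inverse evidence, and $\log(1/\epsilon)$. Under a mixing condition, the resulting filter is accurate uniformly in time. In contrast, an architecture that sees the prior through a continuous finite summary needs $(c/\epsilon)^d$ summary coordinates. We also find the optimal size $\exp(\Theta(\epsilon^{-d}))$ for Wasserstein-Lipschitz operators, and we prove a learning bound that transfers from the training ensemble size to all larger ones.
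\end{abstract}

\section{Introduction}
\label{sec:intro}

Learned ensemble methods replace an operator on probability laws, such as the Bayesian update, by a network that moves particles. Baptista, Calvello, Chen, Stuart and Vaes \cite{mnm} formalized these networks as measure neural mappings (MNMs). They proved that a fixed transformer is ensemble consistent, meaning that its output converges as the number of particles grows. They left open how close the limit can be to a prescribed operator, and how much capacity and data this takes. Universal approximation theorems show that an accurate network exists. They do not bound its size or the number of particles it needs.

There is a natural benchmark. Call an algorithm a \emph{sampler} for an operator $\sG^\dagger$ if it turns independent draws from $\mu$, together with random bits, into one approximate draw from $\sG^\dagger(\mu)$. Rejection sampling is a sampler for the Bayesian update. An accurate transformer also gives a sampler: run it on an ensemble and return one particle. So transformers can do no better than samplers. The converse is less clear. A transformer has no random bits and no particle indices, it is continuous, and an MNM must use the same weights however large the ensemble is.

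We prove that the converse holds with polynomial overhead, and that two attention layers suffice. Every sampling algorithm thus yields a quantitative approximation theorem for transformer MNMs, with a sampling error that does not involve the Lipschitz constant of the network.

\subsection{Literature Review}

We review consistency results first, then approximation results, and finally the work from which our methods are drawn.

\subsubsection{Attention on Probability Measures}

Attention was written as an operator on measures in \cite{vuckovic,sander}. Learned filters use this form to share weights between ensemble sizes \cite{bach1,bach2}. Convergence rates on unbounded inputs are proved in \cite{mnm,bohbot,cole}, and heavy tails are studied in \cite{hargenrader}. These rates compare a network with its own population limit. Their constants, and sometimes their exponents, depend on the weights.

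\subsubsection{Approximation of Operators on Measures}

Transformers approximate continuous in-context maps \cite{furuya1} and interpolate finitely many pairs of measures \cite{geshkovski}. Exact transport representations are studied in \cite{lavenant}. The closest result to ours is due to Furuya, Nelsen and Cole \cite{furuya2}. They prove universality for continuous measure-to-measure operators under a uniform level set condition, and \cite{cole} extends this to sampled inputs. Both results are qualitative in the size of the network. A quantile architecture for one-dimensional and elliptical laws is analyzed in \cite{vladarean}. Rates are known for particular problems, including optimal transport \cite{cole2} and associative recall \cite{kawata}. Transformers have also been shown to represent the Kalman filter \cite{goel} and certain generative samplers \cite{adibi}, and have been trained to resample \cite{zhu}. We know of no earlier characterization of the operators that can be approximated efficiently.

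\subsubsection{Related Techniques}

Sanford, Hsu and Telgarsky \cite{sanford} relate transformers on sequences of given length to parallel computation. Our equivalence is in that spirit, but concerns unordered samples and unbounded ensemble sizes. For large ensembles we make the input uniform through a distribution function, as in \cite{furuya2}, and split one uniform variable into many, as in \cite{bailey}. For smaller ensembles we take random bits from the input itself. This idea comes from derandomization \cite{goldreich}, and we implement it with Li's extractor \cite{li} and leftover hashing \cite{hill}.

Our lower bound for summaries uses the Borsuk--Ulam method of \cite{devore}, applied to set functions in \cite{wagstaff}. Zweig and Bruna \cite{zweig} separate pooled from pairwise networks with analytic activations. Bit-counting bounds for Lipschitz operators between function spaces appear in \cite{lanthaler}.

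\subsection{Contributions and Outline}

\begin{enumerate}
\item (Simulation) A deterministic transformer with two attention layers reproduces any sampler with polynomial overhead, at all ensemble sizes simultaneously (Theorem~\ref{thm:main}). Singular and heavy-tailed input laws are allowed.
\item (Characterization) An operator is approximable with polynomial network size and polynomially many particles if and only if it has polynomial-size samplers. Hence attention layers beyond the second give at most a polynomial advantage (Theorem~\ref{thm:equiv}).
\item (Capacity and Data) We obtain matching upper and lower bounds for Lipschitz operators (Theorem~\ref{thm:lip}) and a learning bound across ensemble sizes (Corollary~\ref{cor:learn}).
\item (Bayesian Inference) Self-attention approximates the Bayesian update with size polynomial in the dimension, whereas finite summaries need exponential size (Theorems~\ref{thm:bayes} and~\ref{thm:pool}). The associated filter tracks the true filter uniformly in time (Corollary~\ref{cor:filter}).
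\end{enumerate}

Section~\ref{sec:setting} defines the two models. Section~\ref{sec:simulation} proves the simulation theorem, and Sections~\ref{sec:approx} and~\ref{sec:bayes} give its consequences. Section~\ref{sec:conclusion} states the limitations. The appendix contains the network constructions used in the proofs.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, $\log=\log_2$ and $\clip(t)=\min\{1,\max\{0,t\}\}$. The norm $|\cdot|$ on $\R^d$ is the maximum norm, and Lipschitz constants and $W_1$ refer to it. We write $\pi(\varphi)=\int\varphi\,d\pi$ and $\TV(\pi,\pi')=\sup_E|\pi(E)-\pi'(E)|$. For possibly random probability measures, set
\[
\dB(\pi,\pi')=\sup_{|\varphi|\leq1}\bigl(\E|\pi(\varphi)-\pi'(\varphi)|^2\bigr)^{1/2}.
\]
The distance $\dBL\leq\dB$ is defined by restricting to $1$-Lipschitz $\varphi$. These are the usual distances for particle methods. In both, $N$ independent draws have error at most $N^{-1/2}$ in every dimension. The symbol $\poly$ denotes a polynomial with absolute degree and coefficients unless we say otherwise.

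\section{Transformers and Samplers}
\label{sec:setting}

We use the post-norm self-attention architecture of \cite{mnm}. A head with matrices $Q,K,V$ maps a token $z$ and a token law $\nu$ to
\[
\frac{\int e^{\langle Qz,Ky\rangle}\,Vy\,\nu(dy)}{\int e^{\langle Qz,Ky\rangle}\,\nu(dy)}.
\]
A block adds a linear image of its concatenated heads to $z$. It then applies a layer normalization, a residual feed-forward map, and a second layer normalization. Layer normalization is $z\mapsto(z-\bar z)/\sqrt{\sigma_z^2+\epsilon_{\rm LN}}$ followed by a coordinatewise gain and shift. Here $\bar z$ and $\sigma_z^2$ are the mean and variance of the coordinates, and $\epsilon_{\rm LN}>0$ is a parameter.

\begin{definition}[Transformer]
A transformer consists of a pointwise input map with bounded range, finitely many blocks, and a pointwise output map. The input, output and feed-forward maps are ReLU networks of any depth. All parameters are written in fixed-point binary, and the \emph{size} is the number of bits in the whole description. We denote the pointwise map by $\fT(x;\rho)$ and the operator by $\sT(\rho)=\fT(\cdot;\rho)_\sharp\rho$.
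\end{definition}

There are no positional encodings, auxiliary tokens or random inputs. Because the input map is bounded, $\sT$ is defined on all of $\cP(\R^d)$, and it is an MNM by the compact-support results in \cite{mnm}.

Given an integer $b\geq1$, the \emph{label} $\lambda(x)$ of $x\in\R^d$ is obtained by rounding each coordinate down to a multiple of $2^{-b}$ and truncating it to $[-2^b,2^b-2^{-b}]$. We identify labels with strings of $L=d(2b+1)$ bits.

\begin{definition}[Sampler]
A sampler with parameters $n,b,r\geq1$ is a Boolean circuit $g(\lambda_0,\lambda_1,\dots,\lambda_n,\xi)$. Its inputs are $n+1$ labels and $\xi\in\{0,1\}^r$, and its output is a fixed-point vector in $\R^{d'}$. Its size is the number of input bits, output bits and gates of fan-in at most two. It defines the operator
\[
\sG_g(\rho)=g_\sharp(\lambda_\sharp\rho\otimes\Pi_\rho),
\qquad
\Pi_\rho=(\lambda_\sharp\rho)^{\otimes n}\otimes\mathrm{Unif}\{0,1\}^r .
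\]
\end{definition}

Every randomized polynomial-time algorithm that reads finitely many digits of its samples is a polynomial-size sampler.

\begin{definition}[Admissible Inputs]
For $\gamma\in(0,1]$ and $A\geq4$, let $\cK=\cK_d(\gamma,A)$ be the set of $\mu\in\cP(\R^d)$ such that
\begin{equation}\label{eq:class}
\mu(|x_i-t|\leq s)\leq As^\gamma,\qquad
\mu(|x_i|\geq1/s)\leq As^\gamma
\end{equation}
for all $i\in[d]$, $t\in\R$ and $s>0$. An \emph{admissible ensemble} of size $N\geq3$ is $\rho=N^{-1}\sum_i\delta_{X_i}$, where the $X_i$ are independent with laws in $\cK$. Its mean law $\mu=\E\rho$ lies in $\cK$. We write $\rho=\mu^N$ when all the laws equal $\mu$. An admissible ensemble of size $N=\infty$ is a law $\rho=\mu^\infty=\mu\in\cK$.
\end{definition}

Condition \eqref{eq:class} involves only the marginals. It allows arbitrary dependence between coordinates, laws carried by curves or fractal sets, and laws without a mean.

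\begin{remark}[Atomic inputs]
Some restriction on atoms is necessary, since a pushforward cannot split them \cite{furuya2}. As in that paper, a small perturbation removes the restriction. Suppose $\mu$ satisfies only the tail bound, and add independent uniform noise on $[-\sigma,\sigma]^d$, $\sigma\leq1$, to each particle. The new law lies in $\cK_d(\gamma,\max\{2A,1/\sigma\})$. Our network sizes depend only on $\log A$, so $\sigma$ may be exponentially small.
\end{remark}

\section{Transformers Simulate Samplers}
\label{sec:simulation}

\paragraph{Informal theorem (Simulation).}
Two attention layers can hand each particle its own $n$ independent draws from the ensemble and its own $r$ fair bits. The output map can then run any sampler.

\begin{theorem}[Simulation at All Ensemble Sizes]\label{thm:main}
Let $g$ be a sampler of size $S$ and let $\epsilon\in(0,1/2)$. There are an integer $N_0\geq1/\epsilon$ and a transformer $\sT_g$ with two blocks and size
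\[
\poly\bigl(S,\ 1/\gamma,\ \log A,\ \log(1/\epsilon)\bigr)
\]
such that the following hold for every admissible ensemble $\rho$ of size $N$.
\begin{enumerate}
\item[(a)] Let $3\leq N\leq N_0$. Conditionally on the labels $\lambda_i=\lambda(X_i)$, let $\Xi_1,\dots,\Xi_N$ be independent with law $\Pi_\rho$. Then the laws of
\[
\bigl(\lambda_i,\ \fT_g(X_i;\rho)\bigr)_{i\in[N]}
\qquad\text{and}\qquad
\bigl(\lambda_i,\ g(\lambda_i,\Xi_i)\bigr)_{i\in[N]}
\]
are within $\epsilon$ in total variation.
\item[(b)] Let $N_0<N\leq\infty$. Then $\E\,\TV\bigl(\sT_g(\rho),\sG_g(\rho)\bigr)\leq\epsilon$.
\end{enumerate}
The input map, the blocks and $N_0$ depend on $g$ only through $d,n,b,r$.
\end{theorem}

\paragraph{Two sources of randomness.}
A particle that holds a random number can draw from the ensemble by attending to the corresponding quantile. The difficulty is to supply that number. No fixed function of the particle will do, because every Boolean function is constant under some admissible law. We use two mechanisms. In a large ensemble, the low-order digits of the rank of a particle are nearly uniform. Ranks carry only $\log N$ bits, so this fails for polynomial $N$. In that case we extract a shared key from the fine digits of three particles, and the remaining particles hash their own fine digits with the key. The network chooses between the mechanisms by measuring the mass of a single particle.

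\subsection{Codes and Seeds}
\label{subsec:codes}

We use two published results. A random string has \emph{min-entropy} at least $h$ if it takes each value with probability at most $2^{-h}$.

\begin{lemma}[Three-Source Extractor; Li \cite{li}]\label{lem:li}
There is an absolute constant $c_0$ such that, whenever $m\geq2$ and $(m+\log k)^{c_0}\leq h\leq k$, some circuit $\mathrm{Ext}:(\{0,1\}^k)^3\to\{0,1\}^m$ of size $\poly(k)$ has the following property. If its three inputs are independent with min-entropy at least $h$, its output is within $2^{-m}$ of uniform in total variation.
\end{lemma}

This is a weakened form of Li's theorem, which has polylogarithmic min-entropy $h$, output length $\Omega(h)$ and error $2^{-h^{\Omega(1)}}$.

\begin{lemma}[Leftover Hashing \cite{hill}]\label{lem:lhl}
Identify $\{0,1\}^k$ with the field of $2^k$ elements, and let $H_\kappa(f)$ be the first $s\leq k$ bits of the product $\kappa f$. If $f$ has min-entropy at least $s+2\log(1/\zeta)$, then the total variation distance of $H_\kappa(f)$ from uniform, averaged over all $\kappa$, is at most $\zeta$.
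\end{lemma}

Let $F_k(x)$ be the first $k$ binary digits of the fractional part of $x_1$. For $\mu\in\cK$ and every string $f$,
\begin{equation}\label{eq:entropy}
\mu(F_k=f)\leq\varpi(k):=5A\,2^{-\gamma^2k/2}.
\end{equation}
Indeed, put $t=\lceil2^{\gamma k/2}\rceil$. Within $[-t,t)$ the condition $F_k=f$ confines $x_1$ to $2t$ intervals of length $2^{-k}$. So the mass is at most $2tA2^{-\gamma k}+At^{-\gamma}\leq\varpi(k)$.

\paragraph{Choice of parameters.}
Let $\eta\in(\epsilon/32,\epsilon/16]$ be a power of two. Let $p_1$ be the least integer with $n2^{L+1-p_1}\leq\eta$, and set
\begin{gather*}
s_1=np_1+r,\qquad j_0=L+\log(1/\eta),\qquad N_0=2^{j_0+s_1+3}/\eta,\\
p_2=p_1+\log N_0,\qquad s_2=np_2+r,\qquad \tau=2^{-p_2-1}.
\end{gather*}
Next choose successively the least integers $b\leq k_1\leq k_2\leq k_3$ such that, with $D=L+k_1$,
\begin{align}
4N_0^2\,\varpi(k_1)&\leq\eta,\label{eq:k1}\\
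\varpi(k_2)\,2^DN_0/\eta&\leq2^{-s_2}(\eta/N_0)^2,\label{eq:k2}\\
\varpi(k_3)\,2^DN_0/\eta&\leq2^{-h},\qquad h=\lceil(k_2+3s_2+\log k_3)^{c_0}\rceil.\label{eq:k3}
\end{align}
Let $\theta$ be the largest power of two with $82D^2\theta\leq\tau^2$. Note that $\theta\leq\tau\leq1/(4N_0)$.

Call $x$ \emph{regular} if $|x|<R$ and every coordinate is at distance more than $\delta$ from $2^{-k_3}\Z$. By \eqref{eq:class}, we can choose powers of two $R\geq2^b$ and then $\delta<2^{-k_3}$ so that
\begin{equation}\label{eq:regular}
\mu(\text{irregular points})\leq dAR^{-\gamma}+d(2^{k_3+1}R+1)A\delta^\gamma\leq\eta\theta,
\qquad\mu\in\cK.
\end{equation}
Each choice involves only earlier ones, apart from the term $\log k_3$ in \eqref{eq:k3}. Since $\log(1/\varpi(k))$ is affine in $k$ with slope $\gamma^2/2$, the integers $p_i,s_i,j_0,k_i$ and the logarithms of $N_0,1/\theta,R,1/\delta$ are all at most $\poly(S,1/\gamma,\log A,\log(1/\epsilon))$. In this section, ``polynomial'' refers to this bound.

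\paragraph{Codes and ranks.}
The \emph{code} of $x$ is $w(x)=(\lambda(x),F_{k_1}(x))\in\{0,1\}^D$. Order strings lexicographically. For a probability measure $\rho$, define
\begin{align*}
u(x)&=\rho\{y:w(y)<w(x)\},& m(x)&=\rho\{y:w(y)=w(x)\},\\
a(x)&=\rho\{y:\lambda(y)<\lambda(x)\},& a'(x)&=\rho\{y:\lambda(y)\leq\lambda(x)\}.
\end{align*}
Call $x$ \emph{light} if $m(x)\leq1/N_0-1/(4N_0^2)$. The intervals $[a,a')$, one for each label, partition $[0,1)$. Let $Q_\rho(v)$ be the label whose interval contains $v$.

\paragraph{Seeds.}
A \emph{seed} of precision $p\in\{p_1,p_2\}$ is a string $\omega$ of $np+r$ bits. We read it as $n$ numbers $v_j\in\{(i+\frac12)2^{-p}:0\leq i<2^p\}$ followed by $\xi\in\{0,1\}^r$, and put
\[
\Lambda_\rho(\omega)=\bigl(Q_\rho(v_1),\dots,Q_\rho(v_n),\xi\bigr).
\]
The seed is \emph{safe} if each $v_j$ is at distance at least $\tau$ from every endpoint of the label intervals.

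\begin{lemma}[Decoding]\label{lem:decode}
For every $\rho$, a uniform seed $\omega$ of precision $p$ can be coupled with $\Xi\sim\Pi_\rho$ so that, with probability at least $1-n2^{L+1-p}$, the seed is safe and $\Lambda_\rho(\omega)=\Xi$.
\end{lemma}

\begin{proof}
There are fewer than $2^L$ endpoints in $(0,1)$, and each is at distance less than $\tau$ from at most one value of $v_j$. So $\omega$ is unsafe with probability at most $n2^{L-p}$. The probability that $v_j$ falls in a given interval differs from its length by at most $2^{-p}$. So the law of $\Lambda_\rho(\omega)$ is within $n2^{L-p}$ of $\Pi_\rho$.
\end{proof}

\subsection{Small Ensembles}

Suppose that $N\geq3$ particles have distinct codes. Let $i_1,i_2,i_3$ index the three smallest codes in increasing order. Define a key $\kappa\in\{0,1\}^{k_2}$ and \emph{extracted seeds} $\omega_i\in\{0,1\}^{s_2}$ by
\begin{equation}\label{eq:extracted}
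\begin{aligned}
(\kappa,\omega_{i_1},\omega_{i_2},\omega_{i_3})
&=\mathrm{Ext}\bigl(F_{k_3}(X_{i_1}),F_{k_3}(X_{i_2}),F_{k_3}(X_{i_3})\bigr),\\
\omega_i&=H_\kappa\bigl(F_{k_2}(X_i)\bigr),\qquad i\notin\{i_1,i_2,i_3\}.
\end{aligned}
\end{equation}
This rule is deterministic and permutation equivariant.

\begin{proposition}[Extracted Seeds]\label{prop:small}
Consider an admissible ensemble with $3\leq N\leq N_0$, and let $\mathcal W$ be the $\sigma$-algebra generated by $w(X_1),\dots,w(X_N)$. There is an event $\Omega\in\mathcal W$ of probability at least $1-2\eta$ on which the codes are distinct and the conditional law of $(\omega_1,\dots,\omega_N)$ given $\mathcal W$ is within $2\eta$ of uniform.
\end{proposition}

\begin{proof}
Let $\mu_i$ be the law of $X_i$. Let $\Omega$ be the event that the codes are distinct and that, for every $i$,
\[
\mu_i\{y:w(y)=w(X_i)\}\geq\eta2^{-D}/N_0.
\]
By \eqref{eq:entropy} and \eqref{eq:k1}, two codes coincide with probability at most $N_0^2\varpi(k_1)\leq\eta$. There are $2^D$ codes, so the displayed condition fails for a given $i$ with probability at most $\eta/N_0$. Thus $\Omega$ has probability at least $1-2\eta$.

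Condition on $\mathcal W$ and work on $\Omega$. The particles remain independent, and $i_1,i_2,i_3$ are fixed. The string $F_k(X_i)$ takes each value with probability at most $\varpi(k)2^DN_0/\eta$. By \eqref{eq:k3} and Lemma~\ref{lem:li}, the first line of \eqref{eq:extracted} is within $2^{-k_2-3s_2}\leq\eta$ of uniform. It is independent of the other $N-3$ particles, so we may replace it by a uniform string at a cost of $\eta$. Given this string, the other seeds are independent. By \eqref{eq:k2} and Lemma~\ref{lem:lhl}, each is within $\eta/N_0$ of uniform on average over $\kappa$. Total variation is subadditive over products, which gives the remaining $\eta$.
\end{proof}

\subsection{Large Ensembles}

For $t\in[0,1)$, let $\dig(t)$ be the seed of precision $p_1$ formed by the binary digits of $t$ in positions $j_0+1,\dots,j_0+s_1$. Let $\Gamma=2^{-j_0-s_1}\Z$.

\begin{proposition}[Rank Seeds]\label{prop:large}
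Fix any $\rho$. Let $X\sim\rho$, let $V$ be independent and uniform on $[0,1)$, and set $U=u(X)+Vm(X)$.
\begin{enumerate}
\item[(i)] The law of $(\lambda(X),\dig(U))$ is within $2\eta$ of $\lambda_\sharp\rho\otimes\mathrm{Unif}\{0,1\}^{s_1}$.
\item[(ii)] Outside an event of probability $\eta$, if $X$ is light, then $\dist(u(X),\Gamma)>2/N_0$ and $\dig(u(X))=\dig(U)$.
\end{enumerate}
Moreover, an admissible ensemble of size $N_0<N\leq\infty$ satisfies $\E\rho\{x\text{ is not light}\}\leq\eta$.
\end{proposition}

\begin{proof}
The intervals $[u,u+m)$ partition $[0,1)$, and each is selected with probability equal to its length. Hence $U$ is uniform. Codes begin with labels, so $\lambda(X)=Q_\rho(U)$ almost surely.

Let $U'$ be $U$ truncated to $j_0$ digits. It is independent of the uniform string $\dig(U)$. We have $Q_\rho(U')=Q_\rho(U)$ unless the dyadic interval of length $2^{-j_0}$ containing $U$ has a label endpoint in its interior. This has probability at most $2^{L-j_0}=\eta$. Replacing $Q_\rho(U)$ by $Q_\rho(U')$ in the joint law and in the product law proves (i).

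The event $\dist(U,\Gamma)\leq3/N_0$ has probability at most $6\cdot2^{j_0+s_1}/N_0\leq\eta$. If $X$ is light, then $|U-u(X)|\leq1/N_0$. This proves (ii).

For $N=\infty$, every point is light because $m(x)\leq\varpi(k_1)$. For finite $N>N_0$, we have $1/N\leq1/N_0-1/(2N_0^2)$. The nonnegative variable $m(X_i)-1/N$ has expectation at most $\varpi(k_1)$. By Markov's inequality and \eqref{eq:k1}, it exceeds $1/(4N_0^2)$ with probability at most $\eta$.
\end{proof}

\subsection{Transformer Blocks}

We now build one network that carries out both mechanisms. The statement is deterministic.

\begin{proposition}[Two Attention Blocks]\label{prop:network}
There is a two-block transformer of polynomial size whose pointwise map $\fZ$ takes values in $[0,1]^{(n+1)L+r}$ and satisfies
\[
\fZ(x;\rho)=\bigl(\lambda(x),\Lambda_\rho(\omega)\bigr)
\]
in each of the following cases.
\begin{enumerate}
\item[(S)] The measure $\rho$ is the empirical measure of $3\leq N\leq N_0$ regular points with distinct codes, $x$ is one of them, and its extracted seed $\omega$ is safe.
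\item[(L)] The irregular points have $\rho$-mass at most $\theta$, the point $x$ is regular and light, $\dist(u(x),\Gamma)>2/N_0$, and $\omega=\dig(u(x))$ is safe.
\end{enumerate}
\end{proposition}

\begin{proof}
We omit the normalizations until the last step and use the ReLU networks of Lemma~\ref{lem:gadgets}. Each sublayer writes into coordinates that were zero, and the residual connections keep earlier results. All stored quantities are clipped to $[0,1]$. One coordinate equals $1$, so scores may be separately affine in the query and the key. Assume throughout that (S) or (L) holds.

\emph{Step 1: digits.} The input map returns vectors $\hat w(y)$ and $\hat F(y)$ with entries in $[0,1]$, and a flag $\chi(y)\in[0,1]$. The flag is zero at regular points. Whenever $\chi(y)<1$, we have $\hat w(y)=w(y)$ and $\hat F(y)=F_{k_3}(y)$. To obtain this, apply Lemma~\ref{lem:gadgets}(iii) to each coordinate, take the largest flag, and compute the code from the digits by a circuit.

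\emph{Step 2: masses.} Take an integer $\beta$ with $e^{-\beta}\leq\theta$. For $j\in[D]$, the first block has a head with value $\hat w_j(y)$ and score
\[
-\beta\sum_{i<j}\bigl(\hat w_i(x')+\hat w_i(y)-2\hat w_i(x')\hat w_i(y)\bigr)
\]
between a query $x'$ and a key $y$. This score is never positive. Let $x'$ be any point with $\chi(x')<1$. Let $m_j$ be the $\rho$-mass of the points whose codes agree with $w(x')$ in the first $j$ places, so that $m_0=1$. For $c\in\{0,1\}$, let $m_j^c$ be the mass of those that agree in the first $j-1$ places and have $j$th digit $c$.

A regular key has unnormalized weight $1$ if its first $j-1$ digits agree with those of $x'$, and weight at most $\theta$ otherwise. Irregular keys have weight at most $1$ and mass at most $\theta$. So the numerator and denominator of the head are within $2\theta$ of $m_j^1$ and $m_{j-1}$. The output $P_j$ lies in $[0,1]$, and therefore
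\[
|P_jm_{j-1}-m_j^1|=|(1-P_j)m_{j-1}-m_j^0|\leq4\theta.
\]
No lower bound on $m_{j-1}$ is needed. The feed-forward map forms these products recursively with multiplication error $\theta$, and selects $m_j=m_j^{w_j(x')}$. By induction it obtains $m_j^0,m_j^1,m_j$ within $5j\theta$. At the point $x'$,
\[
u=\sum_{j\leq D}w_jm_j^0,\qquad m=m_D,\qquad
a=\sum_{j\leq L}w_jm_j^0,\qquad a'=a+m_L.
\]
It thus obtains estimates $\hat u,\hat m,\hat a,\hat a'$ with error at most $10D^2\theta$, and an estimate $\hat q$ of $aa'$ with error at most $21D^2\theta$.

\emph{Step 3: the three smallest codes.} Let $\mathrm{int}(w)\in[0,2^D)$ be the integer with binary digits $w$. For all $j,j'\in[D]$ and $c,c'\in\{0,1\}$, the first block also has a head with value $(\hat w(y),\hat F(y))$ and score
\[
\beta\Bigl(2^D\mathbf 1\{w_j(y)=c\}+2^D\mathbf 1\{w_{j'}(y)=c'\}-\mathrm{int}(w(y))\Bigr).
\]
This is an affine function of the digits of $w(y)$, and the head evaluates it at $\hat w(y)$. In case (S), the scores of different particles differ by at least $\beta$. The head therefore returns the strings of one particle, up to an error $N_0\theta\leq1/4$ in each coordinate. The map $\psi(t)=\clip(2t-1/2)$ removes this error.

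Each of the three smallest codes is returned by some head. Indeed, at most two codes are smaller. Choose places $j,j'$ that distinguish it from them, and let $c,c'$ be its own digits there. It is then the smallest code that meets both conditions. A Boolean circuit can now sort the returned strings, discard repetitions, compare the first three codes with $w(x)$, and evaluate \eqref{eq:extracted}. In case (S), the feed-forward map thus obtains the extracted seed of $x$.

\emph{Step 4: choosing the seed.} The error in $\hat u$ and $\hat m$ is at most $10D^2\theta\leq1/(16N_0^2)$. In case (L), Lemma~\ref{lem:gadgets}(iii), with grid $\Gamma$ and margin $1/N_0$, therefore recovers $\dig(u(x))$ from $\hat u(x)$. The switch
\[
\clip\Bigl(8N_0^2\bigl(\hat m(x)-1/N_0\bigr)+\tfrac32\Bigr)
\]
equals $1$ in case (S), where $m(x)=1/N\geq1/N_0$. It equals $0$ in case (L), where $x$ is light. By Lemma~\ref{lem:gadgets}(i), the feed-forward map can use the switch to select $(v_1,\dots,v_n,\xi)$ from the correct seed, whatever the other branch has produced. This completes the first block.

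\emph{Step 5: drawing from the ensemble.} For $j\in[n]$, the second block has a head whose value is the label part of $\hat w(y)$. Its score is
\[
\beta'\bigl[v_j\bigl(\hat a(y)+\hat a'(y)\bigr)-\hat q(y)-4\chi(y)\bigr].
\]
Subtracting $v_j^2$ inside the bracket does not change the attention weights. Call the resulting bracket $s(y)$. If $\chi(y)<1$, Step 2 applied with $x'=y$ gives
\[
\bigl|s(y)+4\chi(y)-(v_j-a(y))(a'(y)-v_j)\bigr|\leq41D^2\theta\leq\tau^2/2 .
\]
Since the seed is safe, the product $(v_j-a(y))(a'(y)-v_j)$ is at least $\tau^2$ if $\lambda(y)=Q_\rho(v_j)$, and at most $-\tau^2$ otherwise. If $\chi(y)=1$, then $s(y)\leq2-4<0$. Hence every key whose value differs from $Q_\rho(v_j)$ has $s(y)\leq0$. The regular keys with label $Q_\rho(v_j)$ have $s(y)\geq\tau^2/2$ and total mass at least $2\tau-\theta\geq\tau$. The normalized weight of the incorrect keys is thus at most $e^{-\beta'\tau^2/2}/\tau$. This is at most $1/8$ for $\beta'=16\tau^{-3}$. The state of $x$ now contains $(\lambda(x),\Lambda_\rho(\omega))$ up to $1/8$ in each coordinate.

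\emph{Step 6: normalization.} Lemma~\ref{lem:stability}(ii) restores the layer normalizations with a further error of at most $1/8$. The output map applies $\psi$ to each coordinate, which makes the result exact. The network has $O(D^2+n)$ heads, its ReLU networks have polynomial size, and all weights have polynomially many bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\fT_g$ be $\fZ$ followed by the ReLU network that evaluates $g$ and converts its output bits into a vector.

(a) By \eqref{eq:regular}, all particles are regular except with probability $N_0\eta\theta\leq\eta$. The measure $\Pi_\rho$, the map $\Lambda_\rho$ and the set of safe seeds depend only on the labels, which are $\mathcal W$-measurable. By Proposition~\ref{prop:small}, we can couple the extracted seeds with uniform seeds that are independent of each other and of $\mathcal W$, with failure probability at most $4\eta$. Apply Lemma~\ref{lem:decode} to each of these seeds, conditionally on $\mathcal W$. The total failure probability is at most $N_0n2^{L+1-p_2}\leq\eta$. Outside these events, case (S) gives $\fT_g(X_i;\rho)=g(\lambda_i,\Xi_i)$ for all $i$. The total variation distance is therefore at most $6\eta\leq\epsilon$.

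(b) Given $\rho$, take $X$ and $U$ as in Proposition~\ref{prop:large}. By part (i) of that proposition and Lemma~\ref{lem:decode}, we can couple them with $(\lambda_0,\Xi)\sim\lambda_\sharp\rho\otimes\Pi_\rho$ so that, except with probability $3\eta$, the seed $\dig(U)$ is safe and
\[
\bigl(\lambda(X),\Lambda_\rho(\dig(U))\bigr)=(\lambda_0,\Xi).
\]
Consider four further events: the irregular points have $\rho$-mass more than $\theta$; $X$ is irregular; $X$ is not light; and the exceptional event of Proposition~\ref{prop:large}(ii). By \eqref{eq:regular} and that proposition, each has probability at most $\eta$ after averaging over $\rho$. Outside all these events, case (L) gives $\fT_g(X;\rho)=g(\lambda_0,\Xi)$. Given $\rho$, the two sides have laws $\sT_g(\rho)$ and $\sG_g(\rho)$. The expected total variation distance is therefore at most $7\eta\leq\epsilon$.
\end{proof}

\section{Approximation and Learning of Operators}
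\label{sec:approx}

We first combine the two regimes into one error bound.

\begin{corollary}[Error at Every Ensemble Size]\label{cor:error}
With the same form of size bound, $\sT_g$ can be chosen so that, for all $3\leq N\leq\infty$, all admissible ensembles $\rho$ of size $N$ and all $\mu\in\cK$,
\begin{align}
\dB\bigl(\sT_g(\rho),\sG_g(\rho)\bigr)&\leq\epsilon+N^{-1/2},\label{eq:err1}\\
\dB\bigl(\sT_g(\mu^N),\sG_g(\mu)\bigr)&\leq\epsilon+7nN^{-1/2}.\label{eq:err2}
\end{align}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\epsilon^2/4$ in place of $\epsilon$, and let $|\varphi|\leq1$. In case (a), the variables $\varphi(g(\lambda_i,\Xi_i))$ are independent given the labels. Their average has conditional mean $\sG_g(\rho)(\varphi)$ and conditional variance at most $1/N$. The squared error is a function of the labels and outputs, with values in $[0,4]$. Its expectation for the transformer is thus at most $1/N+\epsilon^2$. In case (b), the squared error is at most $4\TV(\sT_g(\rho),\sG_g(\rho))$. This proves \eqref{eq:err1}.

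Let $\Phi(x_0,\dots,x_n)$ be the average of $\varphi(g(\lambda(x_0),\dots,\lambda(x_n),\xi))$ over $\xi$, minus $\sG_g(\mu)(\varphi)$. Then
\[
\E|\sG_g(\mu^N)(\varphi)-\sG_g(\mu)(\varphi)|^2
=\E\bigl[\Phi(X_{I_0},\dots,X_{I_n})\,\Phi(X_{I'_0},\dots,X_{I'_n})\bigr],
\]
where the $2n+2$ indices are independent and uniform on $[N]$. The conditional expectation vanishes when the indices are distinct. They fail to be distinct with probability at most $2(n+1)^2/N$, and $|\Phi|\leq2$. So the right side is at most $8(n+1)^2/N$. Since $1+\sqrt8(n+1)\leq7n$, \eqref{eq:err2} follows.
\end{proof}

\subsection{Characterization of Efficient Approximation}

\begin{theorem}[Polynomial Equivalence]\label{thm:equiv}
For each $d$, let $\mathcal X_d\subseteq\cK_d(\gamma_d,A_d)$ and $\sG^\dagger_d:\mathcal X_d\to\cP(\R^{d'})$, where $d'$, $1/\gamma_d$ and $\log A_d$ grow at most polynomially in $d$. The following statements are equivalent. Each is required for all $d$ and $\epsilon\in(0,1/2)$, uniformly in $\mu\in\mathcal X_d$, and ``polynomial'' means bounded by a fixed polynomial in $d$ and $1/\epsilon$.
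\begin{enumerate}
\item[(i)] Some sampler of polynomial size satisfies $\dBL(\sG_g(\mu),\sG_d^\dagger(\mu))\leq\epsilon$.
\item[(ii)] Some transformer of polynomial size, with any number of blocks, satisfies $\dBL(\sT(\mu^N),\sG_d^\dagger(\mu))\leq\epsilon$ at one polynomial ensemble size $N$.
\item[(iii)] Some transformer of polynomial size with two blocks satisfies $\dBL(\sT(\mu^N),\sG_d^\dagger(\mu))\leq\epsilon$ for every $N$ above a polynomial threshold, including $N=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
To pass from (i) to (iii), use (i) and \eqref{eq:err2} with accuracy $\epsilon/3$, and take $N\geq(21n/\epsilon)^2$. Clearly (iii) implies (ii).

Assume (ii). By exchangeability, the law of $\fT(X_1;\mu^N)$ is $\E\sT(\mu^N)$. By Jensen's inequality, this law is within $\epsilon$ of $\sG_d^\dagger(\mu)$ in $\dBL$. Choose $B\geq2$ with $NdA_dB^{-\gamma_d}\leq\epsilon$ and $\log B$ polynomial. All particles lie in $[-B,B]^d$ except with probability $\epsilon$. By Lemma~\ref{lem:stability}(iii), for a polynomial $b$ there is a polynomial-size circuit that computes $\fT(X_1;\mu^N)$ within $\epsilon$ from the labels on this event. It is a sampler with error at most $\epsilon+2\epsilon+\epsilon$. Replacing $\epsilon$ by $\epsilon/4$ gives (i).
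\end{proof}

The step from (ii) to (i) uses only that one output particle can be computed in polynomial time from rounded inputs. It applies equally to any other permutation-equivariant ensemble method with this property. Such a method may be randomized, may be designed for a single $N$, and need not have a continuum limit. If it is accurate, a two-block MNM of polynomial size is accurate as well.

\subsection{Optimal Rates for Lipschitz Operators}

Fix $d\geq3$ and let $I=[0,1]^d$. Let $\mathcal L$ be the set of operators $\cP(I)\to\cP(I)$ that are $1$-Lipschitz for $W_1$. The constants $c,C>0$ in this subsection depend only on $d,\gamma,A$.

\begin{theorem}[Lipschitz Operators]\label{thm:lip}
Let $0<\epsilon<c$. For every $\sG^\dagger\in\mathcal L$, there is a two-block transformer of size at most $\exp(C\epsilon^{-d})$ such that
\[
\E W_1\bigl(\sT(\mu^N),\sG^\dagger(\mu)\bigr)\leq\epsilon+CN^{-1/d},
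\qquad\mu\in\cK\cap\cP(I),\quad3\leq N\leq\infty.
\]
For some $\sG^\dagger\in\mathcal L$, every transformer that satisfies this bound at $N=\infty$ has size at least $\exp(c\epsilon^{-d})$.
\end{theorem}

The term $N^{-1/d}$ is also optimal, because every measure with $N$ atoms is at distance at least $cN^{-1/d}$ from the uniform law. Its constant stays bounded as the network grows.

\begin{proof}
We use the bound $\E W_1(\nu^n,\nu)\leq Cn^{-1/d}$ for $n$ independent draws from any $\nu\in\cP(I)$ \cite{fournier}. Take $2^{-b}\in(\epsilon/2,\epsilon]$ and $n=\lceil\epsilon^{-d}\rceil$. Points of $I$ have $M=(2^b+1)^d$ possible labels. The sampler ignores $\lambda_0$ and forms the histogram $\hat\rho$ of $\lambda_1,\dots,\lambda_n$. Using $r=\lceil\log(M/\epsilon)\rceil$ random bits and a lookup table, it returns a grid point whose law is within $2\epsilon$ of $\sG^\dagger(\hat\rho)$ in $W_1$. There are at most $2^{n+M}$ histograms, so its size is at most $\exp(C\epsilon^{-d})$. By convexity of $W_1$, for every $\rho\in\cP(I)$,
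\[
W_1\bigl(\sG_g(\rho),\sG^\dagger(\rho)\bigr)\leq2\epsilon+\E W_1(\hat\rho,\rho)\leq C\epsilon.
\]
Apply Theorem~\ref{thm:main} and clip the output to $I$. In case (a), the variables $g(\lambda_i,\Xi_i)$ are conditionally independent with common law $\sG_g(\mu^N)$. Hence, in both cases, $\E W_1(\sT_g(\mu^N),\sG_g(\mu^N))\leq\epsilon+CN^{-1/d}$. Also $\E W_1(\sG^\dagger(\mu^N),\sG^\dagger(\mu))\leq CN^{-1/d}$. The triangle inequality and a rescaling of $\epsilon$ prove the upper bound.

For the lower bound, fix a nonzero Lipschitz function $\phi$ supported in $I$, with integral zero and $|\phi|\leq1$. Let $\phi_i(x)=\phi(kx-i)$ for $i\in\{0,\dots,k-1\}^d$. For each sign vector $\sigma$, the density $1+\sum_i\sigma_i\phi_i$ is at most $2$, so it defines a law $\mu_\sigma\in\cK$. The Gilbert--Varshamov bound gives at least $2^{k^d/8}$ sign vectors that differ pairwise in at least $k^d/8$ places. Testing against $\sum_i(\sigma_i-\sigma_i')\phi_i$ shows that $W_1(\mu_\sigma,\mu_{\sigma'})\geq c/k$ for any two of them. Choose $k$ of order $1/\epsilon$ so that this separation is at least $3\epsilon$.

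Every function from this family of laws to $\{0,3\epsilon\}$ extends to a $1$-Lipschitz function $f:\cP(I)\to[0,3\epsilon]$. It defines the operator $\mu\mapsto\delta_{(f(\mu),0,\dots,0)}$ in $\mathcal L$. There are at least $2^{2^{k^d/8}}$ such operators, and no transformer is within $\epsilon$ of two of them. There are fewer than $2^{S+1}$ transformers of size at most $S$, which proves the claim.
\end{proof}

\subsection{Learning from Ensembles}

Consider a discrepancy
\[
\mathcal E(\pi,\pi')=\int\bigl(\pi(\varphi_t)-\pi'(\varphi_t)\bigr)^2\,\sigma(dt),
\]
where $\sigma$ is a probability measure and $|\varphi_t|\leq1$. On a bounded output set, indicators of half-spaces give a constant multiple of the energy distance, the training loss in \cite{mnm}.

Let $\mu_1,\dots,\mu_J$ be drawn independently from a distribution on $\cK$, and let $\sG^\dagger$ be measurable. For each $j$ we observe an ensemble $\mu_j^N$ and a single conditionally independent draw $z_j\sim\sG^\dagger(\mu_j)$. Fix $n,b,r$, and let $\mathcal S$ be the set of samplers with these parameters and size at most $S$. The transformers $\sT_g$ of Corollary~\ref{cor:error}, for $g\in\mathcal S$, differ only in their output maps. Let $\hat g$ minimize $\sum_j\mathcal E(\sT_g(\mu_j^N),\delta_{z_j})$ over $\mathcal S$.

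\begin{corollary}[Learning Across Ensemble Sizes]\label{cor:learn}
There is an absolute constant $C$ such that, for a fresh input law $\mu$ and all $3\leq N,N'\leq\infty$,
\[
\E\,\mathcal E\bigl(\sT_{\hat g}(\mu^{N'}),\sG^\dagger(\mu)\bigr)
\leq\min_{g\in\mathcal S}\E\,\mathcal E\bigl(\sG_g(\mu),\sG^\dagger(\mu)\bigr)
+C\Bigl(\epsilon+\sqrt{\tfrac{S\log S}{J}}+\tfrac{n}{\sqrt{\min\{N,N'\}}}\Bigr).
\]
\end{corollary}

\begin{proof}
Let $\mathcal R(g)=\E\mathcal E(\sG_g(\mu),\sG^\dagger(\mu))$, and define $\mathcal R_N(g)$ in the same way with $\sT_g(\mu^N)$ in place of $\sG_g(\mu)$. By \eqref{eq:err2}, $|\mathcal R_N(g)-\mathcal R(g)|\leq4(\epsilon+7nN^{-1/2})$ for all $g$ and $N$. Each training loss lies in $[0,4]$, and its expectation is $\mathcal R_N(g)$ plus a constant independent of $g$. Since $\log|\mathcal S|\leq CS\log S$, Hoeffding's inequality and a union bound give $\E\mathcal R_N(\hat g)\leq\min_g\mathcal R_N(g)+C\sqrt{S\log S/J}$. Compare $\mathcal R_N$ and $\mathcal R_{N'}$ with $\mathcal R$.
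\end{proof}

\section{Example: Bayesian Inference and Filtering}
\label{sec:bayes}

For a likelihood $\ell:\R^d\to(0,1]$, the Bayesian update is $\sB_\ell(\mu)(\varphi)=\mu(\ell\varphi)/\mu(\ell)$. We use the following standard inequality from importance sampling \cite{agapiou}. It follows by adding and subtracting $\rho(\ell\varphi)/\mu(\ell)$:
\begin{equation}\label{eq:ratio}
|\sB_\ell(\rho)(\varphi)-\sB_\ell(\mu)(\varphi)|
\leq\frac{|(\rho-\mu)(\ell\varphi)|+\sup|\varphi|\,|(\rho-\mu)(\ell)|}{\mu(\ell)}.
\end{equation}

\subsection{The Update Has Polynomial Size}

\begin{assumption}[Computable Likelihood]\label{ass:likelihood}
For each $\zeta\in(0,1/2)$ there are an integer $b$ with $2^b\geq2/\zeta$ and a circuit of size at most $C_0(d\log(1/\zeta))^{C_0}$ that computes $\ell(x)$ within $\zeta$ from $\lambda(x)$ whenever $|x|\leq1/\zeta$.
\end{assumption}

\begin{theorem}[Bayesian Update]\label{thm:bayes}
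Let Assumption~\ref{ass:likelihood} hold and let $c,\epsilon\in(0,1/2)$. There is a two-block transformer of size $\poly(d,1/c,1/\gamma,\log A,\log(1/\epsilon))$, with the polynomial depending only on $C_0$, such that
\[
\dBL\bigl(\sT(\rho),\sB_\ell(\mu)\bigr)\leq\epsilon+\frac7{\sqrt{cN}}
\]
for every admissible ensemble $\rho$ of size $3\leq N\leq\infty$ whose mean law satisfies $\mu(\ell)\geq c$.
\end{theorem}

\begin{proof}
Let $g$ perform rejection sampling on $\lambda_1,\dots,\lambda_n$, with likelihoods and uniform variables computed to accuracy $\zeta$. It returns the first accepted label, or $0$ if there is none. Couple it with exact rejection sampling from $\rho$. For a proposal with $|x|\leq1/\zeta$, the decisions differ with probability at most $4\zeta$, and the label is within $\zeta$ of $x$. For $1$-Lipschitz $\varphi$ with $|\varphi|\leq1$, we get
\[
|\sG_g(\rho)(\varphi)-\sB_\ell(\rho)(\varphi)|
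\leq9n\zeta+2n\rho(|x|>1/\zeta)+2(1-\rho(\ell))^n.
\]
The variable $\rho(|x|>1/\zeta)$ has $L^2$ norm at most $(dA\zeta^\gamma)^{1/2}$. The variance of $\rho(\ell\varphi)$ is at most $\mu(\ell)/N$. By Chebyshev's inequality, $\rho(\ell)<c/2$ has probability at most $4/(cN)$. Hence $(1-\rho(\ell))^n$ has $L^2$ norm at most $e^{-nc/2}+2/\sqrt{cN}$.

Take $n=\lceil(2/c)\ln(8/\epsilon)\rceil$, and then $\zeta$ with $9n\zeta+2n(dA\zeta^\gamma)^{1/2}\leq\epsilon/4$. This gives $\dBL(\sG_g(\rho),\sB_\ell(\rho))\leq\epsilon/2+4/\sqrt{cN}$. The variance bound and \eqref{eq:ratio} give $\dB(\sB_\ell(\rho),\sB_\ell(\mu))\leq2/\sqrt{cN}$. Finally, apply \eqref{eq:err1} with accuracy $\epsilon/2$.
\end{proof}

\subsection{Finite Summaries Need Exponential Size}

Many ensemble methods move each particle using a vector of statistics shared by the whole ensemble. We say that an operator has a \emph{summary of dimension $m$} if it has the form
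\[
\mathsf F(\mu)=\int K_{z(\mu)}(x,\cdot)\,\mu(dx),
\]
where $z:\cP([0,1]^d)\to\R^m$ is continuous in total variation and the $K_z$ are arbitrary Markov kernels. Ensemble Kalman updates have this form. So do transports driven by a pooled Set Transformer feature, whatever the encoder. Stacks of induced attention blocks \cite{lee} are also included, with $z$ collecting the updated inducing vectors of all blocks.

\begin{theorem}[Lower Bound for Summaries]\label{thm:pool}
Let $d\geq2$, $m\geq1$ and $\ell(x)=\exp(-8(x_1-1)^2)$. For every operator $\mathsf F$ with a summary of dimension $m$, there is an absolutely continuous prior $\mu\in\cK_d(1,12)$ on $[0,1]^d$, with $\mu(\ell)\geq1/16$, such that
\[
\dBL\bigl(\mathsf F(\mu),\sB_\ell(\mu)\bigr)\geq\frac{m^{-1/d}}{2560}.
\]
\end{theorem}

This likelihood describes one coordinate observed with Gaussian noise. Accuracy $\epsilon$ on this class of priors requires $m\geq(2560\,\epsilon)^{-d}$. On the same class, Theorem~\ref{thm:bayes} gives a transformer of size $\poly(d,\log(1/\epsilon))$.

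\begin{proof}
A fixed kernel cannot increase total variation, while the Bayesian update can. We find two priors with the same summary on which it does.

We have $\ell\geq1/2$ on $I_+=[3/4,1]^d$ and $\ell\leq1/8$ on $I_-=[0,1/4]^d$. Let $k$ be the least even integer with $M=k^d\geq8m$. Then $k\leq5m^{1/d}$. Divide $I_+$ into $M$ cells of side $1/(4k)$, and take in each cell the concentric cube of half the side. Arrange the uniform laws on these small cubes in pairs $(\nu_i,\nu_i')$, $i\in[M/2]$. For $t\in[-1,1]^{M/2}$, set
\[
\mu_t=\frac78\,\mathrm{Unif}(I_-)+\frac1{8M}\sum_i\bigl[(1+t_i)\nu_i+(1-t_i)\nu_i'\bigr].
\]
The marginal densities are at most $6$, so $\mu_t\in\cK_d(1,12)$. Also $1/16\leq\mu_t(\ell)\leq1/4$ and $\TV(\mu_t,\mu_{-t})\leq1/8$.

The $m$-skeleton of the cube $[-1,1]^{M/2}$ consists of the points with at most $m$ coordinates in $(-1,1)$. It is $(m-1)$-connected, and $t\mapsto-t$ acts freely on it. So there is an odd continuous map from the sphere $S^m$ into it \cite[Section~5.3]{matousek}. By the Borsuk--Ulam theorem, some $t$ in the skeleton satisfies $z(\mu_t)=z(\mu_{-t})$.

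At least $3M/8$ coordinates of this $t$ equal $\pm1$. For each of them, one small cube has mass $1/(4M)$ under $\mu_t$ and mass zero under $\mu_{-t}$. Let $E$ be the union of these cubes, so that $\mu_t(E)\geq3/32$. The function $\varphi=\clip(1-16k\dist(\cdot,E))$ vanishes on $I_-$ and on all other small cubes. Therefore
\[
\sB_\ell(\mu_t)(\varphi)-\sB_\ell(\mu_{-t})(\varphi)\geq2\mu_t(E)\geq\tfrac3{16}.
\]
The operator $\mathsf F$ applies the same kernel to both priors, so $\mathsf F(\mu_t)(\varphi)-\mathsf F(\mu_{-t})(\varphi)\leq1/8$. For one of the two priors, the error on $\varphi$ is at least $1/32$. The function $\varphi/(16k)$ is admissible in $\dBL$, which gives an error of at least $1/(512k)$.
\end{proof}

\subsection{Filtering Uniformly in Time}

Let $P$ be a Markov kernel on $\R^d$, and let $\ell_1,\ell_2,\dots$ be the likelihoods of a fixed observation sequence. From an initial law $\mu_1\in\cK$, the true filter is given by $\pi_t=\sB_{\ell_t}(\mu_t)$ and $\mu_{t+1}=\pi_tP$.

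\begin{assumption}[Mixing Model]\label{ass:mixing}
There are $c\in(0,1/2)$, $C_P\geq1$ and a probability measure $\nu$ such that:
\begin{enumerate}
\item $P(x,\cdot)\in\cK$ and $c\nu\leq P(x,\cdot)\leq\nu/c$ for every $x$.
\item $P\varphi$ is $C_P$-Lipschitz whenever $|\varphi|\leq1$.
\item $c\leq\ell_t\leq1$, and Assumption~\ref{ass:likelihood} holds for all $t$ with the same circuits, which receive digits of the observation as additional inputs.
\end{enumerate}
\end{assumption}

Take the transformer of Theorem~\ref{thm:bayes} and supply the observation digits to its output map. Its weights do not depend on $t$ or $N$. Start from $N$ independent draws from $\mu_1$. At time $t$, apply the transformer and call the empirical output measure $\pi_t^N$. Then move the particles independently with $P$.

\begin{corollary}[Time-Uniform Accuracy]\label{cor:filter}
Under Assumption~\ref{ass:mixing}, for every $N\geq3$,
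\[
\sup_{t\geq1}\dBL(\pi_t^N,\pi_t)\leq5C_Pc^{-6}\Bigl(\epsilon+\frac7{\sqrt{cN}}\Bigr).
\]
\end{corollary}

\begin{proof}
We follow the stability argument of Del Moral and Guionnet \cite{delmoral}. Put $e=\epsilon+7/\sqrt{cN}$, $\hat\mu_1=\mu_1$ and $\hat\mu_{t+1}=\pi_t^NP$. Given the past, the forecast ensemble at time $t$ is admissible with mean law $\hat\mu_t$. Theorem~\ref{thm:bayes} gives $\dBL(\pi_t^N,\sB_{\ell_t}(\hat\mu_t))\leq e$. With $\Phi_t(\rho)=\sB_{\ell_t}(\rho)P$, it follows that $\dB(\hat\mu_{t+1},\Phi_t(\hat\mu_t))\leq C_Pe$.

Fix $s\leq t$ and let $\Phi_{s,t}=\Phi_{t-1}\circ\dots\circ\Phi_s$. Set $h_t=1$, $h_j=\ell_jPh_{j+1}$ and $K_j\varphi=P(h_{j+1}\varphi)/Ph_{j+1}$. Then
\[
\Phi_{s,t}(\rho)(\varphi)=\sB_{h_s}(\rho)(K_s\cdots K_{t-1}\varphi).
\]
Each $K_j(x,\cdot)$ dominates $c^2\sB_{h_{j+1}}(\nu)$. So for $|\varphi|\leq1$, the function $K_s\cdots K_{t-1}\varphi$ is within $(1-c^2)^{t-s}$ of a constant. Also $\inf h_s\geq c^3\sup h_s$. By \eqref{eq:ratio}, $\Phi_{s,t}$ is Lipschitz for $\dB$ with constant $2c^{-3}(1-c^2)^{t-s}$. The identity
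\[
\hat\mu_t-\mu_t=\sum_{s=2}^t\bigl[\Phi_{s,t}(\hat\mu_s)-\Phi_{s,t}(\Phi_{s-1}(\hat\mu_{s-1}))\bigr]
\]
now gives $\dB(\hat\mu_t,\mu_t)\leq2C_Pc^{-5}e$. One more use of \eqref{eq:ratio} yields $\dBL(\pi_t^N,\pi_t)\leq e+4C_Pc^{-6}e$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

On admissible input laws, transformer MNMs and sampling algorithms approximate the same operators at polynomial cost. Determinism, permutation equivariance, the restriction to two attention layers, and the use of one set of weights for all ensemble sizes together cost only a polynomial factor. Replacing self-attention by a finite summary can cost an exponential factor, already for one Gaussian observation.

\subsection{Limitations}

We have not optimized the polynomials. The feed-forward maps are deep, and the construction uses weights and arithmetic with polynomially many bits, so some attention scores are exponentially large. The theorems describe what the architecture can represent. Corollary~\ref{cor:learn} concerns exact risk minimization over a finite class and says nothing about gradient descent. The constant $c$ in Theorem~\ref{thm:bayes} and Corollary~\ref{cor:filter} can be exponentially small in the dimension, so these results do not remove the weight degeneracy of particle methods.

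\subsection{Future Work}

We do not know whether one attention layer suffices in Theorem~\ref{thm:equiv}. It would also be useful to identify the class of operators that remains efficiently approximable when scores and precision are bounded, as they are in practice.

\appendix

\section{Supporting Constructions for ReLU Networks and Transformers}

\begin{lemma}[ReLU Constructions]\label{lem:gadgets}
\leavevmode
\begin{enumerate}
\item[(i)] A Boolean circuit of size $S$ is evaluated exactly on Boolean inputs by a ReLU network of size $\poly(S)$ that maps inputs in $[0,1]$ to outputs in $[0,1]$. A ReLU network can select exactly between two numbers in $[0,1]$ according to a bit.
\item[(ii)] Multiplication on $[0,1]^2$ is computed within $2^{-j}$ by a ReLU network of size $\poly(j)$.
\item[(iii)] Let $R\geq1$ and $\delta<2^{-k}$ be powers of two. There is a ReLU network of size $\poly(\log R,k,\log(1/\delta))$ on $\R$, with outputs in $[0,1]$, that returns a flag $\chi(t)$ and a string. The flag is zero if $|t|<R$ and $\dist(t,2^{-k}\Z)>\delta$. Whenever $\chi(t)<1$, we have $|t|<R$ and the string is the binary expansion of $\lfloor2^k(t+R)\rfloor$.
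\end{enumerate}
\end{lemma}

\usage{Used in Proposition~\ref{prop:network} and for the output map in Theorem~\ref{thm:main}. These constructions are standard.}

\begin{proof}
(i) Use $1-y$ for negation and $(y+y'-1)_+$ for conjunction. For $y,y'\in[0,1]$, the expression $(y+s-1)_++(y'-s)_+$ equals $y$ if $s=1$ and $y'$ if $s=0$.

(ii) This is Yarotsky's construction \cite[Propositions~2 and~3]{yarotsky}, whose weights are dyadic.

(iii) Let $y_0$ be $t+R$ truncated to $[0,2R]$. Starting from $y_0$, apply $y\mapsto|y-c|$ for $c=R,R/2,\dots,2^{-k}$. These folds preserve the distance to $2^{-k}\Z$ and end in $[0,2^{-k}]$. So $\min\{y,2^{-k}-y\}$ equals $\Delta=\dist(y_0,2^{-k}\Z)$, which vanishes for $|t|\geq R$. Set $\chi=\clip(2-2\Delta/\delta)$. For the digits, start again from $y_0$. For the same values of $c$, output $s=\clip(2(y-c)/\delta)$ and replace $y$ by $y-cs$. If $\chi<1$, then $\Delta>\delta/2$. By induction, $|y-c|>\delta/2$ at every step, so each $s$ is the exact digit.
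\end{proof}

\begin{lemma}[Tokenwise Stability]\label{lem:stability}
Consider a transformer of size $S$, with or without its normalizations, and let $B\geq2$.
\begin{enumerate}
\item[(i)] Suppose that the input map is bounded by $B$ on the tokens under consideration. Perturb its output, and the output of every later layer, by at most $\Delta\leq1$ at each token. Then each final output changes by at most $B^{\poly(S)}\Delta$, uniformly in the input measure.
\item[(ii)] If the network has no normalizations and its input map is bounded by $1$, there is a post-norm transformer of size $\poly(S)$, with the same number of blocks, whose pointwise map differs from it by at most $1/8$ for all $x$ and $\rho$.
\item[(iii)] For $\epsilon\in(0,1/2)$, there are an integer $b$ and a Boolean circuit, both of size $\poly(S,N,\log B,\log(1/\epsilon))$, such that the circuit computes the output particles within $\epsilon$ from the labels of any $N$ points in $[-B,B]^d$.
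\end{enumerate}
\end{lemma}

\usage{Part (ii) is used in Proposition~\ref{prop:network}, and part (iii) in Theorem~\ref{thm:equiv}.}

\begin{proof}
(i) A head returns an average of its values. Hence all states, perturbed or not, are bounded by $B'=2^{\poly(S)}B$. If every state changes by at most $\Delta'$, every score changes by at most $2^{\poly(S)}B'\Delta'$. Changing the scores by a bounded function $f$ changes the attention weights by at most $2\sup|f|$ in $L^1$. Indeed, along the linear interpolation, the attention law $p$ has derivative $(f-p(f))p$. So an attention layer is Lipschitz, for the supremum over tokens, with constant $2^{\poly(S)}(B')^2$. The ReLU layers are $2^{\poly(S)}$-Lipschitz. The same holds for the normalizations, because $\epsilon_{\rm LN}\geq2^{-S}$. Multiplying over $O(S)$ layers proves (i).

(ii) Store each state $z$ as $(z,-z)$, with every sublayer reading the first half and writing to both halves. Take gain $c$, shift $0$ and $\epsilon_{\rm LN}=c^2$. Since $(z,-z)$ has mean zero, normalization multiplies it by $(1+\sigma^2/c^2)^{-1/2}$, where $\sigma\leq|z|$. It preserves the form $(z,-z)$ and changes the state by at most $|z|^3/c^2$. By (i), a power of two $c=2^{\poly(S)}$ suffices.

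(iii) Take $2^b>B+1$. The labels are then within $2^{-b}$ of the points. The input map is $2^{\poly(S)}$-Lipschitz and is bounded by $2^{\poly(S)}B$ on these inputs. By (i), it suffices to take $b$ of the stated order and to evaluate each layer to that many digits. Arithmetic, square roots and exponentials of nonpositive numbers have circuits polynomial in the number of digits. Subtracting the largest score makes each softmax denominator, written as a sum, at least $1$. The denominators in the normalizations are at least $2^{-S}$.
\end{proof}

\end{document}
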